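\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\U}{\mathcal{U}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\UU}{\mathsf{U}}
\newcommand{\N}{\mathsf{N}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{A Short Proof of the Guarantee of {\sc Mc2g} for Matrix Completion with Social and Item Similarity Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short and self-contained proof of the exact recovery guarantee of {\sc Mc2g}, the algorithm of Zhang, Suh, Suh, and Tan for completing a rating matrix with the help of two graphs. The algorithm and the sample threshold are unchanged. The local refinement steps, including the effect of the estimated parameters, are handled by one application of Markov's inequality. The spectral initialization, for which the original proof quotes an external theorem, is handled by a union bound and an elementary integral identity. No result on block models or random matrices is assumed.
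\end{abstract}

\section{Introduction}

A recommender system usually sees very few ratings, but it often knows which users are friends and which items resemble one another. It is natural to ask how many ratings these two graphs can replace. Zhang, Suh, Suh, and Tan~\cite{mc2g} studied this question when users and items form clusters and both graphs are drawn from \emph{stochastic block models} (SBMs). Their algorithm {\sc Mc2g} clusters a small random part of each graph spectrally, estimates the model parameters, and then reclassifies each user and each item once. Their main theorem gives an explicit number of sampled ratings above which the clusters and the matrix are recovered exactly.

The proof in~\cite{mc2g} goes through six lemmas and four appendices. It also quotes a spectral clustering theorem of Yun and Proutiere~\cite[Theorem~6]{yp}, which rests on a norm estimate of Feige--Ofek type~\cite{fo} for sparse random matrices. We replace both parts by short elementary arguments.

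\subsection{Main contributions}

\begin{enumerate}
\item We analyze the refinement directly with the \emph{estimated} parameters. The likelihood ratio of a user is a monomial in finitely many estimated quantities, and its exponents are nonnegative counts. Rounding these quantities up to deterministic values can only increase it, and the expectation of the rounded monomial gives the threshold. This removes from the proof in~\cite{mc2g} the idealized likelihood, the margin, the comparison of the two likelihoods, and the bounds on every user's degree and number of ratings. A single conditioning replaces the auxiliary SBMs and the classification of sub-graphs.

\item We prove the guarantee for the spectral stage from first principles. For a graph of average degree $d\to\infty$, this stage only needs the noise to have spectral norm $o(d)$. That is much easier than the sharp bound $O(\sqrt d)$: it requires no nets and no analysis of heavy pairs.

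\item The proof applies to every sample probability above the threshold, whereas~\cite[Appendix~D]{mc2g} uses that each user has $O(\log n)$ observed ratings. A short supplement also covers ratings of probability zero and edge probabilities of different orders, which the original argument does not treat.
\end{enumerate}

\subsection{Related works}

The closest work is~\cite{mc2g}, from which we keep the algorithm, the stage-by-stage plan, and the Chernoff exponent $1/2$. Its model extends those of~\cite{ahn,zts}. The algorithms for the related models in~\cite{ahn,mzw} are analyzed over a logarithmic number of refinement rounds.

Several of our ideas come from community detection. Graph splitting is used in~\cite{abh,as,crv}. Describing a node by its vector of counts, or \emph{degree profile}, is the viewpoint of Abbe and Sandon~\cite{as}. Refinement with estimated parameters is analyzed in~\cite{gmzz,za,zhou}. In particular, Zhou and Amini~\cite{za} and Zhou~\cite{zhou} remove fitted parameters by a worst-case comparison before using independence, as we do. Those papers obtain finer error rates for a single graph, by considerably longer arguments.

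The sharp norm bound for trimmed sparse graphs is proved in~\cite{fo,crv}, and by a different method in~\cite{llv}. Our substitute, Lemma~\ref{lem:norm}, is modeled on a lemma of Bilu and Linial~\cite[Lemma~3.3]{bl}. It has a weaker hypothesis and a weaker conclusion, and it replaces their dyadic rounding by an integral over thresholds, in the spirit of the usual proof of Cheeger's inequality. Lemma~\ref{lem:disc} is a version, for sets of all sizes, of the union bound over sign vectors used by Gu\'edon and Vershynin~\cite{gv}. The passage from a norm bound to a clustering is standard; see, e.g.,~\cite{lr,yp}.

\subsection{Outline}

Sections~\ref{sec:model} and~\ref{sec:alg} recall the model and the algorithm. Section~\ref{sec:result} states the theorem, and Section~\ref{sec:proof} proves it. Appendix~\ref{app:spectral} contains the spectral argument, and Appendix~\ref{app:deg} contains the supplement on degenerate parameters.

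\section{Problem statement}\label{sec:model}

Write $[s]:=\{1,\dots,s\}$. There are $n$ users with labels $\sigma:[n]\to[k_1]$ and $m$ items with labels $\tau:[m]\to[k_2]$, where $k_1,k_2\ge2$. The clusters are $\U_a:=\sigma^{-1}(a)$ and $\I_b:=\tau^{-1}(b)$. Each pair of clusters has a \emph{nominal rating} $z_{ab}$ in a finite alphabet $\Z$, and the \emph{nominal matrix} is given by $\N_{ij}:=z_{\sigma(i)\tau(j)}$. The rating of an item in $\I_b$ by a user in $\U_a$ has law $Q_{ab}:=Q_{V|Z=z_{ab}}$, where the \emph{personalization distribution} $Q_{V|Z=z}$ is a distribution on $\Z$ with unique mode $z$.

\subsection{Observations}

The data are as follows, with all entries and edges independent.
\begin{enumerate}
\item An $n\times m$ matrix $\UU$, in which each rating is shown with probability $p$ and is otherwise replaced by $\ast$.
\item A social graph $G_1$ on $[n]$, which contains the edge $\{i,i'\}$ with probability $\B_{\sigma(i)\sigma(i')}$.
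\item An item graph $G_2$ on $[m]$, which contains the edge $\{j,j'\}$ with probability $\B'_{\tau(j)\tau(j')}$.
\end{enumerate}

\subsection{Objective}

An output $(\widehat\sigma,\widehat\tau,\widehat\N)$ is \emph{correct} if $\widehat\N=\N$ and if $\widehat\sigma,\widehat\tau$ equal $\sigma,\tau$ after the clusters are renamed. The first stage of the algorithm has a more modest goal.

\begin{definition}\label{def:weak}
A clustering method achieves \emph{weak recovery} if there is a deterministic sequence $\eta\to0$ such that, with probability $1-o(1)$ uniformly in the true labels, it mislabels at most a fraction $\eta$ of the nodes after the clusters are renamed.
\end{definition}

\section{The algorithm {\sc Mc2g}}\label{sec:alg}

\subsection{Information splitting}

Each pair of users is \emph{reserved} with probability $q:=1/\sqrt{\log n}$, and each pair of items with probability $1/\sqrt{\log m}$, independently of everything else. The edges of $G_1$ on reserved pairs form $G_1^{\mathrm a}$, and the others form $G_1^{\mathrm b}$. The graphs $G_2^{\mathrm a}$ and $G_2^{\mathrm b}$ are defined in the same way.

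\subsection{Algorithm description}

\emph{Stage 1 (Weak recovery of clusters):} Spectral clustering of $G_1^{\mathrm a}$ and $G_2^{\mathrm a}$ yields partitions $\{\U_a^{(0)}\}$ and $\{\I_b^{(0)}\}$. The choice of method is left open in~\cite{mc2g}, and Theorem~\ref{thm:main} keeps this freedom. For definiteness, here is a standard method for a graph with adjacency matrix $A$ and $k$ clusters.
\begin{enumerate}
\item Form $A'$ by zeroing the rows and columns of the nodes whose degree exceeds twice the average degree.
\item Find a matrix $\widehat A$ of rank at most $k$ that minimizes the spectral norm $\|\widehat A-A'\|$ (truncated SVD).
\item Find a matrix $C$ with at most $k$ distinct rows that minimizes the Frobenius norm $\|C-\widehat A\|_{\mathrm F}$ ($k$-means), and group the nodes by their rows in $C$.
\end{enumerate}
Both minimizations need only be solved up to a constant factor.

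\emph{Stage 2 (Parameter estimation):} Let $\widehat\B_{ac}$ be the fraction of all pairs of distinct users, one in $\U_a^{(0)}$ and the other in $\U_c^{(0)}$, that are edges of $G_1^{\mathrm b}$. Define $\widehat\B'$ likewise from $G_2^{\mathrm b}$. Let $\widehat Q_{ab}(z)$ be the fraction of the observed entries in $\U_a^{(0)}\times\I_b^{(0)}$ that equal $z$.

\emph{Stage 3 (Local refinements of users):} Let $X_i(c)$ be the number of neighbors of user $i$ in $G_1^{\mathrm b}$ that lie in $\U_c^{(0)}$. Let $X_i(b,z)$ be the number of items $j\in\I_b^{(0)}$ with $\UU_{ij}=z$. Set $\widehat\sigma(i):=\argmax_a L_a(i)$, where
\begin{equation}\label{eq:L}
L_a(i):=\sum_{c\in[k_1]}X_i(c)\log\frac{\widehat\B_{ac}}{1-\widehat\B_{ac}}
+\sum_{b\in[k_2]}\sum_{z\in\Z}X_i(b,z)\log\widehat Q_{ab}(z).
\end{equation}
Here $\log0=-\infty$ and $0\log 0=0$.

\emph{Stage 4 (Local refinements of items):} Obtain $\widehat\tau$ by the same rule with users and items interchanged, again starting from the partitions of Stage~1. Finally, set $\widehat\N_{ij}:=\argmax_z\widehat Q_{\widehat\sigma(i)\widehat\tau(j)}(z)$.

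\section{Theoretical guarantee of {\sc Mc2g}}\label{sec:result}

\subsection{The symmetric setting}

As in~\cite{mc2g}, all user clusters have size $n/k_1$ and all item clusters have size $m/k_2$. The matrix $\B$ has $\alpha_1$ on its diagonal and $\beta_1$ elsewhere, and $\B'$ has $\alpha_2$ and $\beta_2$ in these positions. The qualities of the graphs are
\[
I_1:=\frac{n(\sqrt{\alpha_1}-\sqrt{\beta_1})^2}{\log n},\qquad
I_2:=\frac{m(\sqrt{\alpha_2}-\sqrt{\beta_2})^2}{\log m}.
\]
With the squared Hellinger distance $H^2(Q,Q'):=\frac12\sum_z\big(\sqrt{Q(z)}-\sqrt{Q'(z)}\big)^2$, put
\[
d_\U:=\min_{a\ne a'}\sum_{b\in[k_2]}H^2(Q_{ab},Q_{a'b}),\qquad
d_\I:=\min_{b\ne b'}\sum_{a\in[k_1]}H^2(Q_{ab},Q_{ab'}).
\]
We spell out the asymptotic conventions, some of which are implicit in~\cite{mc2g}; see Remark~\ref{rem:assume}.
\begin{itemize}
\item[(A1)] The numbers $k_1,k_2$, the alphabet $\Z$, and $Q_{V|Z}$ are fixed, $d_\U,d_\I>0$, and $m\to\infty$ as $n\to\infty$.
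\item[(A2)] For $g=1,2$, we have $\alpha_g+\beta_g=o(1)$, $|\alpha_g-\beta_g|=\Theta(\alpha_g+\beta_g)$, and $I_g=\Omega(1)$.
\item[(A3)] $mnp\to\infty$.
\end{itemize}

\subsection{The guarantee}

Let $P_{\mathrm{err}}$ be the probability of an incorrect output, maximized over all $(\sigma,\tau,\N)$ that meet the hypotheses below.

\begin{theorem}[{Performance of {\sc Mc2g}, \cite[Theorem~1]{mc2g}}]\label{thm:main}
Consider the symmetric setting and fix $\epsilon>0$. If
\begin{equation}\label{eq:threshold}
mnp\ge\max\left\{\frac{\big[(1+\epsilon)-\frac{I_1}{k_1}\big]n\log n}{d_\U/k_2},\
\frac{\big[(1+\epsilon)-\frac{I_2}{k_2}\big]m\log m}{d_\I/k_1}\right\},
\end{equation}
then {\sc Mc2g} has $P_{\mathrm{err}}\to0$. The same holds if Stage~1 uses any other method that achieves weak recovery from $G_1^{\mathrm a}$ and $G_2^{\mathrm a}$.
\end{theorem}

\begin{remark}\label{rem:assume}
The conventions cover the whole regime treated in~\cite{mc2g}.
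\begin{enumerate}
\item The proof there uses $\alpha_1,\beta_1=\Theta((\log n)/n)$; see~\cite[Appendix~D]{mc2g}. The theorem it quotes for Stage~1 requires $\alpha_1/\beta_1$ to stay away from $0$, $1$, and $\infty$. The same applies to the item graph, and these conditions imply (A2).
\item Condition (A3) follows from~\eqref{eq:threshold} if $I_1\le k_1$ or $I_2\le k_2$. When both graphs are strong, however, \eqref{eq:threshold} allows $p=0$, so (A3) must also be understood in~\cite{mc2g}. It is necessary: if $mnp$ stays bounded, then with probability bounded away from zero no rating is observed, and $\N$ cannot be identified.
\end{enumerate}
\end{remark}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\noindent\textbf{Analysis of Stage 1:}
Weak recovery is the only property of this stage that we use.

\begin{lemma}\label{lem:weak}
Under (A2), the spectral method of Section~\ref{sec:alg} achieves weak recovery on $G_1^{\mathrm a}$ and on $G_2^{\mathrm a}$.
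\end{lemma}
\begin{proof}
See Appendix~\ref{app:spectral}.
\end{proof}

By Chebyshev's inequality, a given user lies in more than $(q+q^{1/3})n$ reserved pairs with probability at most $q^{1/3}/n=o(1/n)$, and similarly for items. Hence there is a deterministic $\eta\to0$, which we may take to be at least $\max\{1/n,1/m\}$, such that the following holds with probability $1-o(1)$ after the clusters are renamed.
\begin{itemize}
\item[(G)] At most $\eta n$ users are mislabeled, and each user lies in at most $\eta n$ reserved pairs. The same is true for items, with $\eta m$ in place of $\eta n$.
\end{itemize}
From now on we condition on the reserved pairs, on $G_1^{\mathrm a}$ and $G_2^{\mathrm a}$, and on the output of Stage~1, and we assume (G). The entries of $\UU$ and the edges on unreserved pairs remain independent, with their original laws. All $o(\cdot)$ and $O(\cdot)$ bounds below are deterministic. They are uniform in the ground truth, the conditioning, and the user or item considered.

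\medskip
\noindent\textbf{Analysis of Stage 2:}
By (G), all but an $O(\eta)$ fraction of the pairs in any estimated block are unreserved and lie in the corresponding true block. Each count in Stage~2 is a sum of independent indicators, so its variance is at most its mean. Thus $\widehat\B_{ac}$ has mean $\B_{ac}+o(\alpha_1+\beta_1)$ and standard deviation $O(\sqrt{\alpha_1+\beta_1}/n)=o(\alpha_1+\beta_1)$. The denominator of $\widehat Q_{ab}(z)$ has mean $\nu:=p|\U_a^{(0)}||\I_b^{(0)}|\to\infty$, and its numerator has mean $(Q_{ab}(z)+o(1))\nu$. By Chebyshev's inequality, there is an event $\F$ of probability $1-o(1)$ on which, for all indices,
\begin{equation}\label{eq:est}
\widehat\B_{ac}=\B_{ac}+o(\alpha_1+\beta_1),\qquad
\widehat\B'_{bb'}=\B'_{bb'}+o(\alpha_2+\beta_2),\qquad
\widehat Q_{ab}(z)=Q_{ab}(z)+o(1).
\end{equation}

\medskip
\noindent\textbf{Analysis of Stage 3:}
We treat edges and ratings alike. A \emph{type} $t$ is either a label $c\in[k_1]$ or a pair $(b,z)\in[k_2]\times\Z$, so that $X_i(t)$ counts the observations of type $t$ at user $i$. Define true and estimated rates by
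\[
\mu_a(c):=\frac n{k_1}\B_{ac},\quad
\mu_a(b,z):=\frac{mp}{k_2}Q_{ab}(z),\qquad
\widehat\mu_a(c):=\frac n{k_1}\frac{\widehat\B_{ac}}{1-\widehat\B_{ac}},\quad
\widehat\mu_a(b,z):=\frac{mp}{k_2}\widehat Q_{ab}(z).
\]
The total rate $W:=\sum_t\mu_a(t)=\frac n{k_1}(\alpha_1+(k_1-1)\beta_1)+mp$ does not depend on $a$. Fix $a\ne a'$. Then
\begin{equation}\label{eq:Delta}
\begin{aligned}
\Delta&:=W-\sum_t\sqrt{\mu_a(t)\mu_{a'}(t)}
=\frac12\sum_t\Big(\sqrt{\mu_a(t)}-\sqrt{\mu_{a'}(t)}\Big)^2\\
&\phantom{:}=\frac{I_1\log n}{k_1}+\frac{mp}{k_2}\sum_bH^2(Q_{ab},Q_{a'b})\ \ge\ (1+\epsilon)\log n,
\end{aligned}
\end{equation}
where the inequality follows from~\eqref{eq:threshold}. Moreover $W=O(\Delta)$, because $d_\U$ is bounded below and (A2) gives $n(\alpha_1+\beta_1)=O(I_1\log n)$.

Let $i\in\U_a$. By (G) and~\eqref{eq:L}, respectively,
\begin{equation}\label{eq:profile}
\E X_i(t)=\mu_a(t)+o(W)\qquad\text{and}\qquad
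\exp\Big(\frac{L_{a'}(i)-L_a(i)}2\Big)=\prod_t\left(\frac{\widehat\mu_{a'}(t)}{\widehat\mu_a(t)}\right)^{X_i(t)/2}.
\end{equation}
Suppose, as the proof in~\cite{mc2g} does, that $\alpha_1=\Theta(\beta_1)$ and that every $Q_{ab}(z)$ is positive. This is used only to choose the numbers $r_t$ below; Appendix~\ref{app:deg} gives a choice that works without it. By~\eqref{eq:est}, on $\F$ each estimated rate is $1+o(1)$ times the true one. So there are bounded \emph{deterministic} numbers
\[
r_t=\sqrt{\mu_{a'}(t)/\mu_a(t)}+o(1)\qquad\text{with}\qquad
\sqrt{\widehat\mu_{a'}(t)/\widehat\mu_a(t)}\le r_t\ \text{ on }\F.
\]
Since the counts are nonnegative, the event $\F\cap\{L_{a'}(i)\ge L_a(i)\}$ is contained in $\{\prod_tr_t^{X_i(t)}\ge1\}$. The latter event does not involve the estimated parameters, so we never need to condition on $\F$.

The product has one independent factor for each unreserved pair containing $i$ and each entry in row $i$ of $\UU$. If such a pair or entry yields an observation of type $t$ with probability $\pi_t$, then its factor has mean $1+\sum_t\pi_t(r_t-1)\le\exp(\sum_t\pi_t(r_t-1))$. Markov's inequality, \eqref{eq:profile}, and~\eqref{eq:Delta} therefore give, for large $n$,
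\begin{equation}\label{eq:markov}
\PP\big(\F\cap\{L_{a'}(i)\ge L_a(i)\}\big)
\le\E\prod_tr_t^{X_i(t)}
\le\exp\Big(\sum_t(r_t-1)\,\E X_i(t)\Big)
\le e^{-\Delta+o(W)}\le n^{-1-\epsilon/2}.
\end{equation}
Summing over $i$ and $a'$, the probability that $\F$ holds and $\widehat\sigma\ne\sigma$ is at most $k_1n^{-\epsilon/2}$.

\medskip
\noindent\textbf{Analysis of Stage 4:}
The model, the algorithm, and the hypotheses are invariant under interchanging users and items. Hence the probability that $\F$ holds and $\widehat\tau\ne\tau$ is at most $k_2m^{-\epsilon/2}$.

\subsection{The overall success probability}

On $\F$ and for large $n$, \eqref{eq:est} shows that $z_{ab}$ is the unique mode of $\widehat Q_{ab}$. So $\widehat\N=\N$ whenever $\F$ holds, $\widehat\sigma=\sigma$, and $\widehat\tau=\tau$. The conditional error probability is therefore at most
\[
\PP(\F^{\mathrm c})+k_1n^{-\epsilon/2}+k_2m^{-\epsilon/2}=o(1).
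\]
Since (G) fails with probability $o(1)$, Theorem~\ref{thm:main} follows.\hfill$\square$

\appendices

\section{Proof of Lemma~\ref{lem:weak}}\label{app:spectral}

By symmetry it suffices to treat $G_1^{\mathrm a}$. There is no conditioning in this appendix. Put $k:=k_1$ and $P_{uv}:=q\B_{\sigma(u)\sigma(v)}$ for all $u,v\in[n]$. The adjacency matrix $A$ has independent $\mathrm{Bern}(P_{uv})$ entries above the diagonal. All rows of $P$ have the same sum $d:=qn(\alpha_1+(k-1)\beta_1)/k$, and $P_{uv}\le kd/n$. By (A2), we have $d\to\infty$, and $P$ has exactly $k$ distinct rows, any two of which are at distance
\[
\rho:=q|\alpha_1-\beta_1|\sqrt{2n/k}=\Theta(d/\sqrt n).
\]
We first test $A-P$ against bounded vectors, and then show that this controls the spectral norm after trimming.

\begin{lemma}\label{lem:disc}
Let $d\ge1$ and $\gamma:=(4k+11)\sqrt d$. With probability at least $1-1/n$, we have $|x^\top(A-P)y|\le\gamma|S|$ for all $S\subseteq[n]$ and all $x,y\in[-1,1]^n$ supported in $S$.
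\end{lemma}
\begin{proof}
By bilinearity it suffices to bound $x^\top(A-P)y$ from above for $x,y\in\{\pm1\}^S$. Fix such $S,x,y$, and let $s:=|S|\ge1$ and $\ell:=\log(en/s)\ge1$. The diagonal contributes at most $s$. The rest equals $2Y$, where $Y=\sum c_{uv}(A_{uv}-P_{uv})$, the sum runs over $u<v$ in $S$, and $|c_{uv}|\le1$. For $|w|\le\ell/\sqrt d$,
\[
\log\E e^{w(A_{uv}-P_{uv})}\le P_{uv}(e^w-1-w)\le\frac{kd}n\sum_{j\ge2}\frac{\ell^j}{d\,j!}\le\frac{ke^\ell}n=\frac{ek}s.
\]
There are at most $s^2/2$ pairs, so $\E e^{\ell Y/\sqrt d}\le e^{2ks\ell}$. By Markov's inequality, $\PP(Y\ge(2k+5)s\sqrt d)\le e^{-5s\ell}$. For each $s$ there are $\binom ns4^s\le e^{3s\ell}$ choices of $(S,x,y)$. Also $s\ell\ge\log n$, because $s\log(en/s)$ increases on $[1,n]$. The total failure probability is thus at most $n\cdot n^{-2}$.
\end{proof}

\begin{lemma}\label{lem:norm}
Let $M$ be a real symmetric matrix whose rows have $\ell_1$ norm at most $D$. Suppose that $|y^\top My|\le\gamma|\supp y|$ for all $y\in[-1,1]^n$. Then $\|M\|\le(\gamma K+2D)/\log K$ for every $K>1$.
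\end{lemma}
\begin{proof}
Let $x$ be a unit vector. For $h>0$, put $y_u(h):=x_u/\sqrt h$ if $x_u^2\le h\le Kx_u^2$, and $y_u(h):=0$ otherwise. Then $y(h)\in[-1,1]^n$ and $\int_0^\infty|\supp y(h)|\,\mathrm dh=K-1$. If $|x_u|\ge|x_v|>0$, then
\[
\int_0^\infty y_u(h)y_v(h)\,\mathrm dh=x_ux_v\max\big\{\log K-2\log|x_u/x_v|,\,0\big\}.
\]
Since $2\log r\le r$ for $r\ge1$, the integral differs from $x_ux_v\log K$ by at most $x_u^2+x_v^2$. This bound is symmetric in $u,v$, and it is trivial if $x_ux_v=0$. Multiplying by $M_{uv}$ and summing gives
\[
|x^\top Mx|\log K\le\int_0^\infty|y(h)^\top My(h)|\,\mathrm dh+\sum_{u,v}|M_{uv}|(x_u^2+x_v^2)\le\gamma K+2D.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:weak}]
Work on the event of Lemma~\ref{lem:disc}. Let $\bar d$ be the average degree, and let $R$ be the set of nodes of degree greater than $2\bar d$. Taking $S=[n]$ and $x=y=\mathbf 1$ gives $|\bar d-d|\le\gamma$. Taking $x=\mathbf 1_R$ instead gives $|R|(2\bar d-d)\le\gamma n$, so $|R|=O(n/\sqrt d)$.

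Let $P'$ be $P$ with the rows and columns in $R$ zeroed. The matrix $A'-P'$ inherits the bound of Lemma~\ref{lem:disc}, and its rows have $\ell_1$ norm at most $2\bar d+d=O(d)$. Lemma~\ref{lem:norm} with $K=\sqrt d$ yields $\|A'-P'\|=O(d/\log d)$. Also $\|P-P'\|_{\mathrm F}\le(kd/n)\sqrt{2n|R|}=O(d^{3/4})$. Hence $\|A'-P\|=O(d/\log d)$.

The matrix $P$ is a candidate in both minimizations of Stage~1, and $\widehat A-P$ has rank at most $2k$. By the triangle inequality,
\[
\|C-P\|_{\mathrm F}=O(\|\widehat A-P\|_{\mathrm F})=O(\|\widehat A-P\|)=O(\|A'-P\|)=O(d/\log d).
\]
So for all but $4\|C-P\|_{\mathrm F}^2/\rho^2=O(n/\log^2d)=o(n)$ nodes, the row of $C$ is at distance less than $\rho/2$ from the row of $P$. The $k$ open balls of radius $\rho/2$ around the rows of $P$ are disjoint. Each contains a row of $C$, since every cluster has $n/k$ nodes. As $C$ has at most $k$ distinct rows, each ball contains exactly one. Therefore all nodes other than the $o(n)$ exceptions are grouped correctly.
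\end{proof}

\begin{remark}
The method does not need $k$ as an input. The matrix $P$ has exactly $k$ nonzero singular values, all of order $d$. On the same event and for large $n$, $k$ is therefore the number of singular values of $A'$ above $\bar d/\sqrt{\log\bar d}$.
\end{remark}

\section{Degenerate parameters in Stage 3}\label{app:deg}

We now allow $Q_{ab}(z)=0$, and we allow $\alpha_1$ and $\beta_1$ to be of different orders. Keep the conditioning of Section~\ref{sec:proof}, and fix $a\ne a'$ and a type $t$. For~\eqref{eq:markov} it suffices to remove from $\F$ an event of probability $o(1)$ and to find a deterministic $r_t\ge0$ such that, for all $i\in\U_a$:
\begin{itemize}
\item[(i)] on $\F$, if $X_i(t)>0$, then $\widehat\mu_a(t)>0$ and $\sqrt{\widehat\mu_{a'}(t)/\widehat\mu_a(t)}\le r_t$;
\item[(ii)] $r_t\,\E X_i(t)\le\sqrt{\mu_a(t)\mu_{a'}(t)}+o(W)$.
\end{itemize}
There are boundedly many triples $(a,a',t)$, so the removed events have total probability $o(1)$.

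By~\eqref{eq:est}, there is a deterministic $\kappa=\mu_{a'}(t)+o(W)$ with $\widehat\mu_{a'}(t)\le\kappa$ on $\F$. To bound $\widehat\mu_a(t)$ from below, put
\[
\lambda:=\sum_{v\in\U_c^{(0)}}\B_{a\sigma(v)}\ \text{ if }t=c,\qquad
\lambda:=p\sum_{j\in\I_b^{(0)}}Q_{a\tau(j)}(z)\ \text{ if }t=(b,z),\qquad
T:=\sum_{i\in\U_a\cap\U_a^{(0)}}X_i(t).
\]
By (G), we have $\E X_i(t)\le\lambda=\mu_a(t)+o(W)$ for $i\in\U_a$, and $\E T=(1-o(1))n\lambda/k_1$. Each edge or rating is counted at most twice in $T$, so $\operatorname{Var}T\le2\,\E T$. The denominator of $\widehat Q_{ab}$ is $(1+o(1))mnp/(k_1k_2)$ with probability $1-o(1)$. Hence, for either kind of type, the definitions in Stage~2 give
\[
\widehat\mu_a(t)\ge(1-o(1))\,k_1T/n\qquad\text{with probability }1-o(1).
\]

If $n\lambda\ge\eta^{-1/2}$, then Chebyshev's inequality gives $\widehat\mu_a(t)\ge(1-o(1))\lambda$ with probability $1-o(1)$. Thus (i) holds with $r_t=(1+o(1))\sqrt{\kappa/\lambda}$, and (ii) follows from $r_t\lambda=(1+o(1))\sqrt{\kappa\lambda}$.

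If $n\lambda<\eta^{-1/2}$, then the mislabeled users in $\U_a$ together have at most $\eta n\lambda<\sqrt\eta$ observations of type $t$ in expectation. With probability $1-o(1)$ they have none. In that case, $X_i(t)>0$ for some $i\in\U_a$ forces $T\ge1$, and hence $\widehat\mu_a(t)\ge1/n$. Thus (i) holds with $r_t=\sqrt{n\kappa}$. Since $\eta\ge1/n$ and $W\to\infty$, we have $r_t\lambda\le\sqrt{\kappa/(\eta n)}\le\sqrt\kappa=o(W)$, which proves (ii).\hfill$\square$

\end{document}
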